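\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}

\title{Unknown Stochastic Games without a Diameter Assumption:\\ Uniform Values and Equilibria for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average-reward stochastic games whose model is drawn from a prior and must be learned during play. We make no diameter, ergodicity or bias-span assumption, so mistakes may be irreversible. We prove that for \emph{every} prior the zero-sum game has a uniform value: a single learning algorithm is $\eps$-optimal against an arbitrary opponent at all large horizons. More generally, every two-player general-sum game with an unknown model has a uniform equilibrium payoff. For any number of players, existence reduces to existence in known finite games. This carries the theorems of Mertens--Neyman and Vieille to Bayesian reinforcement learning with continuous, correlated and nonparametric priors, whereas earlier extensions treat finitely many candidate models. For independent priors such as the Dirichlet, the regret with respect to the uniform value is at most $\eps T+\mathrm{poly}(1/\eps)$ at every horizon $T$. For correlated priors no rate is possible.
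\end{abstract}

\section{INTRODUCTION}

An agent in competitive reinforcement learning has to learn the dynamics while an opponent works against it. \citet{jjn} gave a Bayesian treatment of this problem for average-reward zero-sum stochastic games (SGs). The transition kernel is drawn from a prior and shown to neither player, and the opponent may use any history-dependent policy. They showed that posterior sampling has regret $\widetilde O(HS\sqrt{AT})$ if the game has finite diameter and bias span at most $H$. Here $S$ and $A$ count states and joint actions.

Finite diameter means that the agent can undo every mistake. It excludes bankruptcy, capture, market exit and every other irreversible event. Without it, the agent may be unable to earn the value of the true game. However, the opponent does not know the game either and runs the same risks. The basic question is then whether the learning problem has a long-run solution at all. Is there a reward rate that some learning algorithm secures against every opponent, and that some opponent prevents every algorithm from exceeding?

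For a known game this is the theorem of \citet{mn}. With an unknown kernel the posterior becomes part of the state. Games played on a space of public posteriors can fail even to have converging finite-horizon values \citep{ziliotto}.

We show that the answer is yes for every prior. The result is a special case of a transfer theorem: if known finite $n$-player SGs have uniform equilibria, then so do unknown ones (Theorem~\ref{thm:main}). By the theorem of \citet{vieille}, this settles all two-player general-sum games. The players may also observe real-valued signals, such as noisy rewards, with an unknown distribution. For zero-sum games with independent priors we prove a polynomial regret bound (Theorem~\ref{thm:rate}), and we show that independence cannot be dropped from it (Proposition~\ref{prop:slow}).

\subsection*{Related Literature}

\paragraph{Learning in stochastic games.} The average-reward regret bounds of \citet{wei}, \citet{cravic} and \citet{jjn} assume finite diameter or ergodicity. In episodic games, such as those of \citet{yueh}, resets play the same role.

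\paragraph{Known games.} \citet{bk} proved that the values of a finite zero-sum SG converge, and \citet{mn} proved that the uniform value exists. Uniform equilibrium payoffs exist with two players \citep{vieille} and in three-player absorbing games \citep{solan99}.

\paragraph{Symmetric incomplete information.} This is the closest line of work. \citet{kz} and \citet{forges} proved the existence of the value in repeated games where both players receive the same signals about a fixed parameter. \citet{ns} obtained equilibria, and \citet{geitner} added an observed state. To our knowledge these results concern finitely many parameter values, from which countably many follow by truncation. We borrow their device of stopping the game at an informative observation. With finitely many values, informative observations drive the posterior close in total variation to one with smaller support, which permits an induction. This fails for a continuous prior. Nor can one simply discretize the prior, because the long-run value is not weakly continuous in it (Remark~\ref{rem:doors}).

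\paragraph{Other information structures.} We assume that the model is fixed and that information is public. Neither assumption can be removed. The uniform value can fail to exist if the hidden variable moves \citep{ziliotto} or if one player knows it \citep{sorin}. \citet{clsz} treat moving hidden states under a Doeblin condition, which makes old information fade. Information about a fixed model does not fade.

\paragraph{Comparison with \texttt{PSRL-ZSG} \citep{jjn}.} Our zero-sum results use the same class of opponents and the same Bayesian criterion. The differences are as follows.
\begin{itemize}
\item Their prior is supported on kernels with finite diameter and bounded span. Ours is arbitrary, and the Bellman equation need not have a solution. On their class, their $\sqrt T$ rate is sharper than ours.
\item Their benchmark is the value of the true game, which may be unattainable here. Ours is the largest rate that can be guaranteed under the prior.
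\item Posterior sampling can lose a constant per step in our setting (Remark~\ref{rem:doors}). Our policies plan for the effect of each uncertain transition, and their number of episodes does not grow with $T$.
\end{itemize}

\section{PRELIMINARIES}

There are $n$ players, a finite state space $\cS$ and a finite joint action space $\cA=\cA^1\times\dots\times\cA^n$, of sizes $S$ and $A$. We call a pair $i=(s,a)$ a \emph{row}. A \emph{model} $\omega$ assigns to each row a mean reward vector $r(i)\in[0,1]^n$ and a distribution $P_i$ on $\cS\times[0,1]$. The first marginal of $P_i$ is the transition kernel $\theta(\cdot|i)$. The second coordinate is an auxiliary public signal. Any standard Borel signal, such as a vector of realized rewards, can be encoded in it. The models form a compact metrizable space, and a \emph{prior} $\mu$ is any Borel probability measure on it.

A model is drawn from $\mu$, hidden from all players, and kept fixed. At time $t$ the players simultaneously choose $a_t=(a_t^1,\dots,a_t^n)$ in state $s_t$. They all then observe $a_t$ and $y_t=(s_{t+1},o_t)\sim P_{(s_t,a_t)}$, and nothing else. A policy $\pi^j$ is a Borel map from histories $h_t=(s_1,a_1,y_1,\dots,a_{t-1},y_{t-1})$ to distributions on $\cA^j$. The players randomize independently. For a profile $\pi$ and a given initial state, let
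\[
G_T^j(\pi)=\E\Big[\sum_{t=1}^T r^j(s_t,a_t)\Big],
\]
where the expectation includes the draw of the model.

We call $\pi$ an \emph{$(\eps,B)$-equilibrium with payoff} $u\in[0,1]^n$ if, for all $T\ge1$, all players $j$ and all policies $\tau^j$,
\begin{equation}\label{eq:eq}
G_T^j(\tau^j,\pi^{-j})-\eps T-B\;\le\;Tu^j\;\le\;G_T^j(\pi)+\eps T+B .
\end{equation}
The vector $u$ is a \emph{uniform equilibrium payoff} if for every $\eps>0$ this holds for some $\pi$ and some finite $B\ge0$. This is equivalent to the usual definition by average rewards over all large horizons.

\paragraph{Zero-sum games.} Let $n=2$ and $r^2=1-r^1$, and call player 1 the agent. If $u$ is a uniform equilibrium payoff, then $u^1+u^2=1$, and $J(\mu):=u^1$ satisfies
\begin{equation}\label{eq:value}
\inf_{\tau^2}G_T^1(\pi^1,\tau^2)\ge TJ(\mu)-\eps T-B,\qquad
\sup_{\tau^1}G_T^1(\tau^1,\pi^2)\le TJ(\mu)+\eps T+B .
\end{equation}
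Thus $J(\mu)$ is the \emph{uniform value}. It is also the limit of $V_T(\mu):=T^{-1}\sup_{\pi^1}\inf_{\pi^2}G_T^1(\pi)$. By the \emph{basic setting} we mean a zero-sum game with known rewards and no auxiliary signal. This is the model of \citet{jjn}, with rewards shifted to $[0,1]$ and no restriction on the prior.

\paragraph{Finite games.} A \emph{finite game} has a known model $(\theta,r)$ and no auxiliary signal. A state is \emph{absorbing} if it is never left and its reward vector is constant. We use two existence theorems. From every initial state, a uniform equilibrium payoff exists in every two-player finite game \citep{vieille}, and in every three-player finite game with at most one non-absorbing state \citep{solan99}.

We write $\theta f(s,a)=\sum_{s'}\theta(s'|s,a)f(s')$ and extend functions of $a$ linearly to mixed actions $x$. The smallest \emph{positive} entry of $\theta$ is $\pmin(\theta)$. A property holds \emph{near} $\theta$ if it holds for all sufficiently close kernels with the same zero entries.

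\paragraph{Posteriors.} Row $i$ is \emph{known} under $\mu$ if $P_i$ is $\mu$-almost surely constant. Let $Y_i$ be an observation of row $i$ when the model is drawn from $\mu$. Let $\mu^{i,y}$ be the posterior given $Y_i=y$, in a version that is jointly Borel in $(\mu,y)$.

\section{LEARNING THROUGH STOPPED GAMES}

Let $U$ be a set of rows that contains all rows unknown under $\mu$, and let $w_i\in[0,1]^n$ for $i\in U$. The \emph{stopped game} $\Gamma(\mu,U,w)$ is the following finite game on $\cS\cup U$. A row $i\notin U$ has its known transition law and the reward $\E_\mu r(i)$. A row $i\in U$ pays $w_i$ and leads to the absorbing state $i$, which pays $w_i$ forever. The vector $w_i$ stands for the long-run payoff after one more observation of row $i$.

Our policies play a bounded number of stopped games in succession, as described in Algorithm~\ref{alg}. The input is a finite tree that depends on the prior and on $\eps$, but not on the horizon. Along a branch, rows eventually leave $U$ although they are never known exactly. The profiles at the nodes must therefore tolerate small errors in the kernel for an unbounded time.

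\begin{algorithm}[ht]
\caption{Learning through stopped games}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a finite tree. Each node has a set $U$ of rows and a policy profile for finite games on $\cS\cup U$. At the leaves, $U=\emptyset$.
\STATE Start at the root.
\FOR{episodes $k=1,2,\dots$}
\STATE Follow the profile of the current node, using only the states and actions of this episode, until a row $i\in U$ is played.
\STATE Observe the outcome $y$ and move to the child determined by $(i,y)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that every finite game with action space $\cA$ and at most $S$ non-absorbing states has a uniform equilibrium payoff from every state. Then, for every prior $\mu$ and every initial state, the unknown game has a uniform equilibrium payoff. The profiles in \eqref{eq:eq} can be taken to be instances of Algorithm~\ref{alg}. In particular, the following hold unconditionally for every prior.
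\begin{enumerate}
\item[(i)] Every zero-sum game has a uniform value $J(\mu)$.
\item[(ii)] Every two-player game has a uniform equilibrium payoff.
\item[(iii)] Every three-player repeated game $(S=1)$ has a uniform equilibrium payoff.
\end{enumerate}
\end{theorem}

For the priors most used in reinforcement learning, the constant $B$ is polynomial in $1/\eps$.

\begin{theorem}\label{thm:rate}
In the basic setting, suppose that the rows of $\theta$ are independent under $\mu$ and that $\E_\mu[\pmin(\theta)^{-\alpha}]\le M$ for some $\alpha\in(0,1]$. There is a constant $C=C(S,A,\alpha)$ such that, for every $\eps\in(0,1/2]$, an instance of Algorithm~\ref{alg} satisfies
\[
\sup_{\pi^2}\E\Big[\sum_{t=1}^T\big(J(\mu)-r^1(s_t,a_t)\big)\Big]\le\eps T+(M/\eps)^C\qquad\text{for all }T.
\]
Moreover, $|V_T(\mu)-J(\mu)|\le 2MT^{-1/(C+1)}$.
\end{theorem}

The moment condition allows zero entries and absorbing traps. It holds for some $\alpha$ and $M$ whenever each row is known or has a Dirichlet law on a subset of $\cS$. If $T$ is given, tuning $\eps$ yields regret $O(T^{1-1/(C+1)})$. Two features of the bound are unavoidable even in known games. A policy that does not depend on $T$ cannot in general replace $\eps T$ by $o(T)$ \citep{bf}, and $C$ must grow with the size of the game \citep{him}.

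\begin{proposition}\label{prop:slow}
For every sequence $\eps_T\to0$ there is a prior in the basic setting, with four states, three joint actions and $\pmin\ge1/4$, such that $J(\mu)-V_T(\mu)\ge\eps_T$ for infinitely many $T$.
\end{proposition}

\section{ANALYSIS}

The proof rests on the fact that \emph{countably many} profiles suffice to solve all games approximately. The players never learn a real parameter exactly. They can, however, learn which member of a countable list is adequate. Martingale convergence turns this into an induction on the number of unknown rows.

The main difficulty is to obtain such a list for finite games, since an arbitrarily small error in the kernel can accumulate over an infinite horizon. We state this as Lemma~\ref{lem:countable}, deduce Theorem~\ref{thm:main}, and prove the lemma in Sections~\ref{sec:punish} and~\ref{sec:robust}.

\subsection{Proof of Theorem \ref{thm:main}}

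A \emph{plan} is a triple $\ell=(\pi,u,B)$, where $\pi$ is a profile, $u:\cS\to[0,1]^n$ and $B\ge0$. Its \emph{defect} $e(\ell,\mu)\in[0,1]$ is the least $\eps\ge0$ such that \eqref{eq:eq} holds with payoff $u(s)$ from every initial state $s$. The defect $e(\ell,\Gamma)$ in a finite game $\Gamma$ is defined in the same way.

Call a function of the observations a \emph{step function} if it depends on the signals only through a finite dyadic partition of $[0,1]$. Up to time $T$, the joint law of the model and the history under any profile has density at most $A^T$ with respect to its law under uniformly random play. Hence $G_T^j$ is continuous in $\tau^j$ for the $L^1$ distance under the latter law. It therefore suffices to check \eqref{eq:eq} for rational-valued step policies $\tau^j$. Consequently, for each plan there are countably many bounded Borel functions $F_{\ell,k}$ with
\begin{equation}\label{eq:convex}
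e(\ell,\mu)=\sup_k\int F_{\ell,k}\,d\mu\qquad\text{for all }\mu .
\end{equation}
In particular, the defect is Borel and convex in $\mu$.

\begin{lemma}\label{lem:countable}
For given finite state and action spaces there is a countable set of plans with the following property. If a finite game $\Gamma$ on these spaces has a uniform equilibrium payoff from every state, then the infimum of $e(\ell,\Gamma)$ over the set is zero.
\end{lemma}

Let $\ell_0=(\pi_0,u_0,B_0)$ be a plan for finite games on $\cS\cup U$. For $i\in U$, let $y\mapsto\ell_{i,y}=(\pi_{i,y},u_{i,y},B_{i,y})$ be a step function whose values are plans for the unknown game. Their \emph{concatenation} follows $\pi_0$ until a row $i\in U$ is played, and starts $\pi_{i,y}$ afresh after the outcome $y$. Its payoff is $u_0$ restricted to $\cS$, and its constant is $B_0+1+\max_{i,y}B_{i,y}$. A maximum over the empty set is zero.

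\begin{lemma}\label{lem:concat}
Let $U$ contain all rows unknown under $\mu$. Let $w_i=\E[u_{i,Y_i}(s(Y_i))]$, where $s(y)$ is the state coordinate of $y$. Then the concatenation $\ell$ satisfies
\[
e(\ell,\mu)\le e\big(\ell_0,\Gamma(\mu,U,w)\big)+\max_{i\in U}\E\big[e(\ell_{i,Y_i},\mu^{i,Y_i})\big].
\]
\end{lemma}

\begin{proof}
Denote the last maximum by $\bar e$. Fix a deviation $\tau^j$, and let $\sigma$ be the first time a row of $U$ is played. The play up to and including $a_\sigma$ is independent of the model. Its states and actions have the law they would have in the stopped game if player $j$ simulated the auxiliary signals privately. Such a randomized deviation is a mixture of policies, so it obeys the bound \eqref{eq:eq} for $\ell_0$. The expected rewards before $\sigma$ agree in the two games, and the rewards at $\sigma$ differ by at most one.

Condition on the play up to $a_\sigma$, with $\sigma<T$ and last row $i$. The next observation is distributed as $Y_i$, and the posterior is then $\mu^{i,Y_i}$. So the expected reward of player $j$ at times $\sigma+1,\dots,T$ is at most
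\[
(T-\sigma)(w_i^j+\bar e)+\max_{y}B_{i,y}.
\]
In the stopped game it equals $(T-\sigma)w_i^j$. This proves the left inequality of \eqref{eq:eq} with the stated defect. If nobody deviates, the same conditional reward is at least $(T-\sigma)(w_i^j-\bar e)-\max_yB_{i,y}$, which proves the right inequality.
\end{proof}

Let $\cL_U$ be the set given by Lemma~\ref{lem:countable} for the state space $\cS\cup U$. Let $\cL$ be the smallest set of plans that contains $\cL_\emptyset$ and every concatenation with $\ell_0\in\cL_U$ for some $U$ and all $\ell_{i,y}\in\cL$. Each member has a finite description over a countable alphabet. Thus $\cL$ is countable, and its members are instances of Algorithm~\ref{alg}. Define the Borel function
\[
e(\mu)=\inf_{\ell\in\cL}e(\ell,\mu).
\]

\begin{lemma}\label{lem:step}
If all rows are known under $\mu$, then $e(\mu)=0$. If $U\ne\emptyset$ contains all rows unknown under $\mu$, then $e(\mu)\le\max_{i\in U}\E[e(\mu^{i,Y_i})]$.
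\end{lemma}

\begin{proof}
Enumerate $\cL$ and fix $\eps>0$. For each $(i,y)$ take the first plan whose defect at $\mu^{i,y}$ is at most $e(\mu^{i,y})+\eps$. This is a Borel map into a countable set, so it agrees with a step function $\ell_{i,y}$ outside a set that $Y_i$ hits with probability at most $\eps$. The resulting stopped game has at most $S$ non-absorbing states. By the hypothesis of the theorem and Lemma~\ref{lem:countable}, some $\ell_0\in\cL_U$ has defect at most $\eps$ in it. Apply Lemma~\ref{lem:concat} and let $\eps\to0$. The case $U=\emptyset$ gives the first claim.
\end{proof}

\begin{lemma}\label{lem:zero}
For every prior, $e(\mu)=0$.
\end{lemma}

\begin{proof}
We use induction on the number of unknown rows. Let $U\neq\emptyset$ be the set of rows unknown under $\mu$, and consider the following experiment, which takes place outside the game. Draw a model from $\mu_1=\mu$. At step $t$, select the first row $i_t\in U$ that attains the maximum in Lemma~\ref{lem:step} for $\mu_t$. Draw $y_t\sim P_{i_t}$ and set $\mu_{t+1}=\mu_t^{i_t,y_t}$. Rows outside $U$ remain known almost surely, so
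\begin{equation}\label{eq:sub}
e(\mu)\le\E[e(\mu_t)]\qquad\text{for all }t.
\end{equation}

Let $\cF_t$ be generated by the data before step $t$, and let $\mu_\infty$ be the conditional law of the model given $\cF_\infty$. Some row of $U$ is sampled infinitely often. On the event that row $i$ is, the empirical law of its observations converges weakly to $P_i$ almost surely. On that event $P_i$ is a function of the data, so row $i$ is known under $\mu_\infty$. The induction hypothesis therefore gives $e(\mu_\infty)=0$ almost surely.

For bounded Borel $F$ we have $\int F\,d\mu_t=\E[\int F\,d\mu_\infty\mid\cF_t]$. By \eqref{eq:convex} and L\'evy's upward theorem, every fixed $\ell\in\cL$ satisfies
\[
e(\mu_t)\le e(\ell,\mu_t)\le\E[e(\ell,\mu_\infty)\mid\cF_t]\longrightarrow e(\ell,\mu_\infty)\quad\text{almost surely.}
\]
Since $\cL$ is countable, this holds for all $\ell$ simultaneously. Hence $\limsup_te(\mu_t)\le e(\mu_\infty)=0$ almost surely. Bounded convergence in \eqref{eq:sub} finishes the proof.
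\end{proof}

Take plans in $\cL$ whose defects at $\mu$ tend to zero. Any limit point of their payoffs is a uniform equilibrium payoff. Statements (i)--(iii) follow from the two existence theorems quoted in Section~2. This proves Theorem~\ref{thm:main}, given Lemma~\ref{lem:countable}.

\subsection{Punishments that tolerate errors}\label{sec:punish}

In this subsection and the next, $(\theta,r)$ is a finite game with $S$ states. \citet{solan03} showed that discounted values are stable under small \emph{relative} errors in the kernel, uniformly in the discount rate. We need this stability for a single policy. We obtain it by combining a one-step inequality with the construction of \citet{mn}, in the multiplayer form of \citet{neyman}.

\begin{lemma}\label{lem:kink}
Let $v:\cS\to[0,1]$, $g:\cS\times\cA\to[0,1]$, $\lambda>0$ and $\eps\in(0,1]$. Define
\[
f(s)=v(s)+\frac{\eps}{S}\sum_{\tilde s}\big(v(s)-v(\tilde s)\big)^+,
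\]
so that $v\le f\le v+\eps$. Suppose that the kernel $\theta'$ satisfies $|\theta'-\theta|\le\frac{\eps}{4S}\theta$ entrywise and that
\begin{equation}\label{eq:onestep}
\lambda\big(g(s,x)-v(s)\big)+\theta v(s,x)-v(s)\ge0 .
\end{equation}
Then $\lambda\big(g(s,x)-v(s)+\eps\big)+\theta'f(s,x)-f(s)\ge0$.
\end{lemma}

\begin{proof}
We have $f=\psi\circ v$ for a convex function $\psi$ with slopes in $[1,1+\eps]$. Its slope jumps by at least $\eps/S$ at $v(s)$. Let $c$ be the mean of the two one-sided slopes there, and let $\Delta(s')=v(s')-v(s)$. Then
\[
f(s')-f(s)\ge c\Delta(s')+\frac{\eps}{2S}|\Delta(s')|,\qquad |f(s')-f(s)|\le2|\Delta(s')|.
\]
The extra term in the first inequality pays for replacing $\theta$ by $\theta'$. Therefore
\[
\theta'f(s,x)-f(s)\ge c\,\theta\Delta(s,x)\ge-c\lambda\big(g(s,x)-v(s)\big).
\]
Finally, use $0\le c-1\le\eps$ and $|g(s,x)-v(s)|\le1$.
\end{proof}

The discounted minmax value $m_\lambda^j:\cS\to[0,1]$ is the unique fixed point of the monotone contraction
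\begin{equation}\label{eq:minmax}
v\longmapsto\Big(\min_{x^{-j}}\max_{a^j}\frac{\lambda r^j(s,a^j,x^{-j})+\theta v(s,a^j,x^{-j})}{1+\lambda}\Big)_{s\in\cS},
\end{equation}
where $x^{-j}$ ranges over products of mixed actions. By the Tarski--Seidenberg theorem it is semi-algebraic in $(\lambda,\theta,r)$. Hence $m^j=\lim_{\lambda\to0}m_\lambda^j$ exists and is semi-algebraic in $(\theta,r)$, as in \citet{bk}. The next estimate is in the spirit of \citet{milman}.

\begin{lemma}\label{lem:holder}
There is $\beta\in(0,1]$, depending only on the state and action spaces, such that $\|m^j_\lambda-m^j\|_\infty\le\lambda^\beta$ whenever $\lambda^\beta\le\pmin(\theta)/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kink} with $v=m_\lambda^j$ and $g=r^j$. It shows that $f-2\eps$ is at most its image under the map \eqref{eq:minmax} for $\theta'$. So the discounted minmax value for $\theta'$ is at least $m_\lambda^j-2\eps$. The value is also $1$-Lipschitz in $r$. Thus the functions $m_\lambda^j$ are equicontinuous on the compact set of games with $\pmin\ge p$, and they converge uniformly there.

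For $p\in(0,1/2]$, let $\Lambda(p)$ be the supremum of all $\Lambda\le1$ such that $\|m_\lambda^j-m^j\|_\infty\le p$ for all $j$, all $\lambda\le\Lambda$ and all games with $\pmin\ge p$. This function is positive, nondecreasing and semi-algebraic. Hence $\Lambda(p)>p^{1/\beta}$ on $(0,1/2]$ for some $\beta\in(0,1]$. Take $p=\lambda^\beta$.
\end{proof}

\begin{lemma}\label{lem:punish}
Let $\eps\in(0,1/3]$ and $B=(\eps\,\pmin(\theta))^{-C}$, where $C$ is large enough in terms of the state and action spaces. For every player $j$ the following hold.
\begin{enumerate}
\item[(a)] There is $\pi^{-j}$ such that $G_T^j(\tau^j,\pi^{-j})\le T(m^j(s_1)+8\eps)+B$ for all $s_1$, $T$ and $\tau^j$, under every kernel $\theta'$ with $|\theta'-\theta|\le\frac{\eps}{4S}\theta$.
\item[(b)] For every $\pi^{-j}$ there is $\tau^j$ such that $G_T^j(\tau^j,\pi^{-j})\ge T(m^j(s_1)-8\eps)-B$ under $\theta$, for all $s_1$ and $T$.
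\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $g=1-r^j$ and $v_\lambda=1-m_\lambda^j$, and let the other players use a minimizer in \eqref{eq:minmax}. For (b), put $g=r^j$ and $v_\lambda=m_\lambda^j$, and let player $j$ use a maximizer against the current mixed actions of the others. In both cases \eqref{eq:onestep} holds with $v=v_\lambda$ for the current rate $\lambda$. Let $v_0=\lim v_\lambda$. We choose the rates from the history so that, under $\theta'$,
\begin{equation}\label{eq:goal}
\E\sum_{t\le T}g(s_t,a_t)\ge T(v_0(s_1)-8\eps)-B .
\end{equation}

Define $\xi_t=g(s_t,a_t)-v_0(s_t)+3\eps\in[-1,2]$ and
\[
\lambda(z)=z^{-1-\beta},\qquad L(z)=\lceil z^{1-\beta^2/2}\rceil,\qquad\phi(z)=z^{-\beta}/\beta .
\]
Block $k$ starts at time $t_k$ with a counter $z_k$. It lasts $L=L(z_k)$ steps and uses the rate $\lambda=\lambda(z_k)$. With $X_k$ the sum of $\xi_t$ over the block, the next counter is $z_{k+1}=\max\{z_1,z_k+X_k\}$. We take $z_1$ to be a large power of $(\eps\pmin)^{-1}$, so that for all $z\ge z_1$,
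\[
\lambda^\beta\le\pmin/2,\qquad L\le\eps z,\qquad\phi(z)\le\eps,\qquad2\lambda L+6\lambda^\beta\le\eps .
\]

Let $f_\lambda$ be obtained from $v_\lambda$ as in Lemma~\ref{lem:kink}. By Lemma~\ref{lem:holder}, $\|f_\lambda-f_0\|_\infty\le3\lambda^\beta$. Write $\E_k$ for the expectation given $h_{t_k}$. Summing Lemma~\ref{lem:kink} over the block, and expanding $\phi$ with $\phi'=-\lambda$, gives
\begin{align*}
\E_k[f_0(s_{t_{k+1}})]-f_0(s_{t_k})&\ge-\lambda\E_kX_k+2\eps\lambda L-\lambda^{1+\beta}L-6\lambda^\beta,\\
\phi(z_k)-\phi(z_{k+1})&\ge\lambda X_k-O(\lambda L^2/z_k).
\end{align*}
The three error terms are $O(z_k^{-\beta^2/2})\lambda L$. After enlarging the power in $z_1$, their sum is at most $\eps\lambda L$. Thus $f_0(s_{t_k})-\phi(z_k)$ is a submartingale with values in $[-\eps,1+\eps]$ and conditional increments at least $\eps\lambda L$. This has two consequences.

First, the index of the block containing a given time $t$ is a bounded stopping time. So the expectation of $f_0$ at the start of that block is at least $f_0(s_1)-\eps$. Within the block it falls by at most $2\lambda L+6\lambda^\beta\le\eps$. Hence $\E v_0(s_t)\ge v_0(s_1)-3\eps$.

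Second, the expected number of blocks with $z_k=z_1$ is at most $2/(\eps\lambda(z_1))$. If $z_{k+1}=z_1$, then $z_k\le z_1+L(z_k)$, and so $L(z_k)\le z_1$. Therefore $X_k\ge z_{k+1}-z_k-z_1\1(z_{k+1}=z_1)$ for every $k$. The block containing $T$ has length at most $\eps(z_1+2T)$. It follows that
\[
\E\sum_{t\le T}\xi_t\ge-\frac{2z_1}{\eps\lambda(z_1)}-z_1-2\eps T .
\]
The two consequences together give \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:zs}
In a zero-sum game $m^1+m^2=1$ by the minimax theorem. The two policies in part (a) then form a plan with payoff $(m^1,m^2)$ and defect at most $8\eps$ for all these kernels $\theta'$ at once.
\end{remark}

\subsection{Proof of Lemma \ref{lem:countable}}\label{sec:robust}

We modify an arbitrary equilibrium so that it remains one near $\theta$. We keep it for a bounded time, during which small errors are harmless. We then replace it by a simple recurrent behavior, enforced by statistical tests in the manner of \citet{vt} and \citet{vieille}. For a product $x$ of mixed actions, let
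\[
d^j(s,x)=\max_{a^j}\theta m^j(s,a^j,x^{-j}).
\]
This is the rate that player $j$ can secure by deviating once and being punished afterwards.

A \emph{rotation} consists of a set $D\subseteq\cS$ and products of mixed actions $x_{s,1},\dots,x_{s,K}$ for each $s\in D$, such that $K^{-1}\sum_k\theta(s'|s,x_{s,k})$ is an irreducible stochastic matrix on $D$. Its payoff $u$ is the mean of $K^{-1}\sum_kr(s,x_{s,k})$ under the stationary law. It is \emph{$\eps$-stable} if $d^j(s,x_{s,k})\le u^j+\eps$ for all $j,s,k$. Throughout, $\eps\in(0,1)$.

\begin{lemma}\label{lem:rotation}
For every $\eps$-stable rotation there are a profile and a constant $B$ that form a $(7\eps,B)$-equilibrium with payoff $u$, from every state of $D$ and for all kernels $\theta'$ near $\theta$.
\end{lemma}

\begin{proof}
Solve the Poisson equation on $D$ and extend the solution $b^j$ by zero. Then
\[
q^j(s,a):=r^j(s,a)-u^j+\theta b^j(s,a)-b^j(s)\quad\text{satisfies}\quad\sum_kq^j(s,x_{s,k})=0\quad(s\in D).
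\]
On successive visits to $s$ the players cycle through $x_{s,1},\dots,x_{s,K}$. Let $x_t$ be the prescription at time $t$. The partial sums of $q^j(s_t,x_t)$ are bounded. Player $j$ \emph{fails} at time $t$ if $x_t^j(a_t^j)=0$ or
\[
Z_t^j:=\sum_{t'\le t}\big[q^j(s_{t'},a_{t'}^j,x_{t'}^{-j})-q^j(s_{t'},x_{t'})\big]>\eps t+B_1 .
\]
Let $\sigma$ be the first time a player fails. Then $s_t\in D$ for $t\le\sigma$. After $\sigma$, the others punish the failing player of least index, using Lemma~\ref{lem:punish}(a) with $\eps/8$.

For a player who complies, $Z^j_{t\wedge\sigma}$ is a martingale with bounded increments, whatever the kernel and the behavior of the others. By Azuma's inequality we can fix $B_1$ so that the probability that some complying player fails is at most $\eps$. Take $\theta'$ so near $\theta$ that the punishments work and that $|\theta'b^j-\theta b^j|\le\eps$ and $|\theta'm^j-\theta m^j|\le\eps$ for all $j$.

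Suppose that all players other than $j$ comply. The terms in $b^j$ telescope in expectation, so
\[
\Big|\E\sum_{t\le\sigma\wedge T}\big(r^j(s_t,a_t)-u^j\big)-\E Z^j_{\sigma\wedge T}\Big|\le\eps T+O(1).
\]
If $j$ also complies, then $\E Z^j_{\sigma\wedge T}=0$ and $\Prob(\sigma<\infty)\le\eps$. This gives the right inequality of \eqref{eq:eq}.

For an arbitrary policy of $j$ we have $Z^j_{\sigma\wedge T}\le\eps T+O(1)$. The event that $\sigma\ge t$ and $j$ fails at time $t$ is determined by $(h_t,a_t^j)$. Given this event, the mean of $m^j(s_{t+1})$ is at most $u^j+2\eps$ by stability. If $j$ is the only failing player, the punishment holds $j$ to the rate $m^j(s_{t+1})+\eps$, up to $O(1)$. The event that a complying player fails changes this accounting by at most $2\eps T$. So the times after $\sigma$ contribute at most $5\eps T+O(1)$ to $G_T^j-Tu^j$, and the total is at most $7\eps T+O(1)$.
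\end{proof}

Now fix an initial state and an $(\eta,B)$-equilibrium $\pi$ of $(\theta,r)$ with payoff $\gamma$. Let $x_t=\pi(h_t)$ and $\bar r_T=T^{-1}\sum_{t\le T}r(s_t,x_t)$. Choose a sequence $\cT$ of horizons along which $\bar r_T$ converges weakly in $L^2$, under $\pi$ and $\theta$, to a random vector $R$. Then $\|\E R-\gamma\|_\infty\le\eta$. At a history of positive probability, $R_t:=\E[R\mid h_t]$ is the limit along $\cT$ of the expected average reward when everyone continues with $\pi$.

Call $h_t$ \emph{good} if it has positive probability and some $\eps$-stable rotation containing $s_t$ has payoff within $\eps$ of $R_t$. Call all other histories \emph{bad}.

\begin{lemma}\label{lem:good}
Under $\pi$ and $\theta$, we have $\limsup_{t\to\infty}\Prob(h_t\text{ is bad})\le4n\eta/\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: incentives.} Let $\sigma$ be the first time with $d^j(s_t,x_t)>R_t^j+\eps/2$, and fix $N$. If $\sigma\le N$, player $j$ can play the maximizer in $d^j$ at time $\sigma$ and then use Lemma~\ref{lem:punish}(b) with arbitrarily small error. Taking limits in \eqref{eq:eq} along $\cT$ gives
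\[
\E R^j+\tfrac{\eps}{2}\Prob(\sigma\le N)\le\gamma^j+\eta .
\]
Hence $\Prob(\sigma<\infty)\le4\eta/\eps$. Let $\cX$ be the compact set of limit points of $(s_t,x_t)$. Since $R_t\to R$ almost surely, outside an event of probability at most $4n\eta/\eps$ we have
\begin{equation}\label{eq:ir}
d^j(s,x)\le R^j+\eps/2\qquad\text{for all }j\text{ and all }(s,x)\in\cX .
\end{equation}
Let $D$ be the set of states visited infinitely often. We show that almost every play satisfying \eqref{eq:ir} admits an $\eps$-stable rotation on $D$ with payoff within $\eps/4$ of $R$. On such a play $h_t$ is good for all large $t$, which proves the lemma.

\emph{Step 2: the payoff.} Call a distribution $\rho$ on pairs $(s,x)$ \emph{invariant} if its state marginal equals $\int\theta(\cdot|s,x)\,d\rho$. By the strong law for martingales, almost surely every limit point of the empirical distributions of $(s_t,x_t)$ is invariant and supported on $\cX$. So $\bar r_T$ approaches the compact convex set of vectors $\int r\,d\rho$ with $\rho$ invariant on $\cX$. By Mazur's lemma, $R$ is an almost sure limit of convex combinations of the $\bar r_T$ with indices tending to infinity. Hence $R=\int r\,d\rho$ for such a $\rho$. By Carath\'eodory's theorem we may take $\rho$ to have finite support.

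\emph{Step 3: irreducibility.} Call a pure or mixed action profile \emph{closed} at $s\in D$ if it leads to $D$ with probability one. For $s_t\in D$, let $\kappa_t$ be the probability under $x_t$ of the pure profiles that are not closed. By the conditional Borel--Cantelli lemma, $\sum\kappa_t<\infty$ almost surely. In particular all pairs in $\cX$ are closed.

Let $(s,a)$ be played infinitely often. The same lemma gives $\sum_{t:s_t=s}x_t(a)=\infty$. So along some sequence of visits to $s$ we have $x_t(a)>0$, $\kappa_t/x_t(a)\to0$ and $x_t\to x$, with $(s,x)\in\cX$. Consider a pure profile $\tilde a$ with $\tilde a^j\in\operatorname{supp}(x^j)\cup\{a^j\}$ for every $j$. Along the sequence, $x_t(\tilde a)/x_t(a)$ is eventually bounded away from zero. Thus eventually $x_t(\tilde a)>\kappa_t$, and $\tilde a$ is closed.

It follows that the profile with components $(1-\zeta)x^j+\zeta\delta_{a^j}$ is closed and gives $a$ positive probability. For small $\zeta>0$ it satisfies \eqref{eq:ir} with $3\eps/4$ in place of $\eps/2$. Take one such profile for every $(s,a)$ played infinitely often, and mix them uniformly at each state. The resulting chain on $D$ contains every transition that occurs infinitely often, so it is irreducible. Let $\rho'$ be its invariant distribution on pairs.

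For small $\zeta'>0$, the distribution $(1-\zeta')\rho+\zeta'\rho'$ is invariant, induces an irreducible chain on $D$, and has payoff within $\eps/8$ of $R$. Approximate its conditional weights at each state by rationals with the same support. The stationary law of an irreducible chain is continuous in the matrix, so we obtain a rotation with payoff $u$ within $\eps/4$ of $R$. All its pairs satisfy $d^j\le R^j+3\eps/4\le u^j+\eps$.
\end{proof}

A deviator may steer the play toward bad histories, so we must know whom to punish there. The next lemma is a finite-horizon variant of the theorem of \citet{alon}. We include a direct proof.

\begin{lemma}\label{lem:blame}
Suppose that $\Prob(h_N\text{ is bad})\le\eps^{n+1}$ under $\pi$ and $\theta$. Then one can assign a blamed player to every bad $h_N$ so that, under $\theta$ and any $(\tau^j,\pi^{-j})$, the probability that $h_N$ is bad and $j$ is not blamed is at most $2n\eps$.
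\end{lemma}

\begin{proof}
Let $F=\1(h_N\text{ is bad})+\eps^{n+1}$. Reveal the variables in the order $a_1^1,\dots,a_1^n,s_2,a_2^1,\dots,s_N$. For every prefix, let $\widehat F>0$ be the mean of $F$ when the remaining variables are drawn from $\pi$ and $\theta$. Let $W^k$ be the product of the factors by which $\widehat F$ changes at the actions of player $k$, and let $W^0$ be the corresponding product for the states. Blame a player $k\ge1$ with the largest $W^k$.

At a bad history, $\prod_{k=0}^nW^k=F/\E F\ge1/(2\eps^{n+1})$. If $j$ is not blamed, then $W^k\ge1/(2\eps)$ for some $k\in\{0,\dots,n\}\setminus\{j\}$. Under $(\tau^j,\pi^{-j})$, every factor of such a $W^k$ has conditional mean one, so $W^k$ has mean one. Markov's inequality and a union bound give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:countable}]
Let $\gamma$ be a uniform equilibrium payoff of $(\theta,r)$ from a given state. Take $\pi$ as above with $\eta=\eps^{n+2}/(5n)$. By Lemma~\ref{lem:good}, the hypothesis of Lemma~\ref{lem:blame} holds for some $N$. Define $\pi_*$ as follows. It agrees with $\pi$ before time $N$. At a good $h_N$ it starts the profile of Lemma~\ref{lem:rotation}. At a bad $h_N$ it punishes the blamed player, using Lemma~\ref{lem:punish}(a) with $\eps/8$.

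There are finitely many histories $h_N$. So for $\theta'$ near $\theta$ all these continuations work with a common constant. Also, under every profile, the laws of $h_N$ for $\theta$ and $\theta'$ are within $\eps$ in total variation. Hence under $\theta'$,
\begin{align*}
G_T^j(\pi_*)&\ge T(\gamma^j-11\eps)-O(1),\\
G_T^j(\tau^j,\pi_*^{-j})&\le T\Big(\E\big[R_N^j\1(\text{good})+m^j(s_N)\1(\text{bad})\big]+(2n+9)\eps\Big)+O(1),
\end{align*}
where the expectation is under $\theta$ and $(\tau^j,\pi^{-j})$. This expectation is at most $\gamma^j+\eta$. Indeed, against the original $\pi^{-j}$, player $j$ can follow $\tau^j$ before time $N$, return to $\pi^j$ at good histories, and use Lemma~\ref{lem:punish}(b) at bad ones. Along $\cT$ this earns the displayed expectation up to an arbitrarily small error.

Carry out this construction for each initial state. Changing the rewards by at most $\eps$ changes $G_T^j$ by at most $\eps T$. We obtain one plan with defect at most $(2n+12)\eps$ on a neighborhood of $(\theta,r)$ among the games with the same zero entries. There are finitely many zero patterns. For each pattern, the games that satisfy the hypothesis of the lemma form a separable metric space, so countably many of these neighborhoods cover them. Take the union of the corresponding plans over all patterns and over $\eps=1/2,1/3,\dots$.
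\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

All plans in this proof have $u^1+u^2=1$. The policy freezes a row at its empirical estimate once the row has enough samples. We prove the following claim by induction on $k$.

\medskip\noindent\textbf{Claim.} \emph{There is $C_k=C_k(S,A,\alpha)\ge1$ with the following property. Let $\nu$ be a product law on a set $U$ of $k$ rows, and let $\theta^0$ specify the other rows. Suppose that $\E_\nu[\pmin(\theta_U,\theta^0)^{-\alpha}]\le M$. Let $\eps\in(0,1/2]$ and $Q=M/\eps$. Then some plan $\ell$ with $B\le Q^{C_k}$ satisfies $e(\ell,\nu\otimes\delta_{\theta'})\le\eps$ for all $\theta'$ with $|\theta'-\theta^0|\le Q^{-C_k}\theta^0$.}

\medskip
Note that $Q\ge2$ and that the positive entries of $\theta^0$ are at least $M^{-1/\alpha}$. The case $k=0$ is Remark~\ref{rem:zs}. For $k\ge1$, set
\[
\eta=\frac{\eps}{5},\quad p=\Big(\frac{\eta}{M}\Big)^{1/\alpha},\quad M'=\frac{3M}{\eta},\quad\delta=\Big(\frac{\eta}{M'}\Big)^{C_{k-1}},\quad N=\Big\lceil\frac{kS}{\eta\delta^2p^2}\Big\rceil .
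\]
These numbers and their reciprocals are bounded by powers of $Q$. Consider the tree of possible sequences of observations of rows in $U$, stopped when some row has $N$ observations. Its depth is at most $kN$. The posterior $\nu'$ at every node is a product law.

\paragraph{Plans at the leaves.} At a leaf, let $i$ be the row with $N$ observations and let $\hat\theta_i$ be its empirical law. Call the leaf \emph{regular} if
\[
\E_{\nu'}\big[\pmin(\theta_{U\setminus\{i\}},\hat\theta_i,\theta^0)^{-\alpha}\big]\le M' .
\]
At a regular leaf, use the plan given by the claim for $U\setminus\{i\}$, with the rows $(\hat\theta_i,\theta^0)$ and the parameters $M'$ and $\eta$. At other leaves, and after observations of probability zero, use any plan with $B=0$.

Let $|\theta'-\theta^0|\le\delta\theta^0$. By independence, conditioning on $\theta_i$ does not change the law of the other rows. So \eqref{eq:convex} bounds the defect of the leaf plan at $\nu'\otimes\delta_{\theta'}$ by $\eta$ plus the posterior probability of the event
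\[
\mathcal E=\{\text{the leaf is not regular, or }|\theta_i-\hat\theta_i|\le\delta\hat\theta_i\text{ fails}\}.
\]
Under any adaptive rule for choosing rows, $\Prob(\mathcal E)\le3\eta$. To see this, draw $N$ observations of every row in advance. Each of the following events has probability at most $\eta$:
\begin{itemize}
\item $\pmin(\theta_U,\theta^0)<p$, by Markov's inequality;
\item $\E_{\nu'}[\pmin(\theta_U,\theta^0)^{-\alpha}]>M/\eta$ at the leaf, by the tower property and Markov's inequality;
\item some entry of some empirical row has error above $\delta p/2$, by Chebyshev's inequality.
\end{itemize}
Outside these events, $\hat\theta_i$ has the same support as $\theta_i$ and its positive entries are at least $p/2$. Hence $|\theta_i-\hat\theta_i|\le\delta\hat\theta_i$. The leaf is also regular, because $M/\eta+(2/p)^\alpha\le M'$.

\paragraph{Plans at the inner nodes.} Proceed backward. At each node, define $w$ from the plans of the children as in Lemma~\ref{lem:concat}. It does not depend on $\theta'$. Let $\ell_0$ be the plan of Remark~\ref{rem:zs}, with defect at most $\eta/(kN)$, for the zero-sum stopped game with rows $\theta^0$. Concatenate it with the plans of the children. The constant of $\ell_0$ and the reciprocal of its tolerance for relative errors are bounded by powers of $Q$, uniformly over the nodes.

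Let $\theta'$ be within all these tolerances. Apply Lemma~\ref{lem:concat} repeatedly from the root. The maximizing rows define an adaptive sampling rule, so the defect at the root is at most
\[
kN\cdot\frac{\eta}{kN}+\eta+3\eta=\eps .
\]
The constants $B$ add along a branch of length at most $kN$, so their total is bounded by a power of $Q$. This proves the claim.

Apply the claim to the set of all rows with accuracy $\eps/2$. The payoff $u^1$ of the resulting plan is within $\eps/2$ of $J(\mu)$. So \eqref{eq:value} holds with $B=(M/\eps)^C$ for a suitable $C$. This is the regret bound, and it implies $|V_T(\mu)-J(\mu)|\le\eps+(M/\eps)^C/T$. Take $\eps=MT^{-1/(C+1)}$. If this exceeds $1/2$, the last assertion of the theorem is trivial. \qed

\subsection{Proof of Proposition \ref{prop:slow}}

The opponent has a single action. There are two lobby states with reward $0$, and two absorbing states with rewards $1$ and $0$. Play starts in a lobby state. In either lobby state the agent may toss a coin or open one of two doors. A toss leads to the first lobby state with probability $q$, and otherwise to the second. One door leads to the reward $1$ and the other to the reward $0$. A uniform sign $\chi\in\{-1,1\}$ determines which door is good.

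Choose increasing integers $T_k\ge1$ with $\eps_{T_k}\le2^{-k-2}$. Independently of $\chi$, draw $k\ge1$ with probability $2^{-k}$, and set $q=1/2+\chi/(4T_k)$. Tossing $N$ times and following the majority finds the good door with probability tending to one as $N\to\infty$. Hence $J(\mu)=1$.

Given $k$, the first $T_k$ tosses under the two signs can be coupled to agree with probability at least $1/2$. So any policy opens the good door by time $T_k$ with conditional probability at most $3/4$. Therefore $V_{T_k}(\mu)\le1-2^{-k-2}\le J(\mu)-\eps_{T_k}$. \qed

\begin{remark}\label{rem:doors}
In the same game, let $q=1/2+\chi\delta$ for a fixed $\delta$. The uniform value is $1$ for $\delta>0$ and $1/2$ for $\delta=0$, so it is not weakly continuous in the prior. For $\delta>0$, a policy that is discount-optimal for a sampled kernel opens a door at once. Posterior sampling then earns the rate $1/2$, although the rate $1$ can be approached.
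\end{remark}

\section{CONCLUSIONS}

We showed that a fixed unknown model, learned from public observations, creates no new obstacle to the existence of long-run solutions in stochastic games. For every prior, zero-sum games have a uniform value and two-player games have a uniform equilibrium payoff. The uniform value is the largest reward rate that a learner can guarantee against an arbitrary opponent, and it is defined without any recoverability assumption. It is approached at a polynomial rate for independent priors with a negative moment, and arbitrarily slowly in general.

Theorem~\ref{thm:main} does not give a procedure for computing the tree from an arbitrary prior. With three or more players, apart from case (iii), it is a reduction to known finite games. We also do not determine the best exponent in Theorem~\ref{thm:rate}. Finding this exponent, and identifying the games with irreversible transitions that admit $\sqrt T$ regret, are natural next questions.

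\end{document}
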